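\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\Uad}{U_{ad}}

\begin{document}

\title[A short proof of the RB-MPC stability test]{A Short Proof of the Stability Test for Reduced Basis Model Predictive Control of Linear Parabolic Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Dietze and Grepl gave a computable test for model predictive control (MPC) of discretized linear coercive parabolic equations with quadratic cost. It certifies that a reduced basis (RB) control, applied to the full-order system, satisfies the relaxed dynamic programming inequality at the current state. Their proof passes through error bounds for the optimal control, state and adjoint, and through a dual weighted residual formula.

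We prove the test as originally stated, with and without control constraints, from one energy estimate and one exact expansion of the cost. The full-order adjoint never appears. The same two facts give their control error bound and an explicit two-sided bound for the optimal cost. Their cost error bound follows under a condition on the weights, which always holds in the absence of a terminal cost. It follows for all weights once one coefficient is doubled, and an example shows that it can fail otherwise. The test itself needs neither the condition nor the change.
\end{abstract}

\maketitle

\section*{Introduction}

Model predictive control (MPC) builds a feedback law from a sequence of finite horizon optimal control problems~\cite{GP11}. If the plant is a discretized partial differential equation, it is natural to solve these problems on a reduced space and to apply the resulting control to the full system. One then needs to know that the full system behaves well. Relaxed dynamic programming~\cite{LR06,GR08} expresses this through a decrease condition on the full-order optimal value function, which is the very quantity that one does not want to compute.

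Dietze and Grepl~\cite{DG} showed how to verify the decrease condition from reduced basis (RB) quantities for linear parabolic equations with quadratic cost. Their main result, \cite[Propositions~3.3 and~3.4]{DG}, is deduced from an \emph{a posteriori} error bound for the optimal cost, and the work lies in that bound. Building on~\cite{KG14,KBGV18}, they prove energy estimates for the state and adjoint errors. They combine these with the two optimality systems to bound the control error, and substitute back to bound the errors in the optimal state and adjoint. The results are then inserted into a dual weighted residual formula taken from~\cite{VW08}. Azmi, Kartmann and Volkwein~\cite{AKV} have extended the theory to continuous time, time-varying operators and nonsmooth convex control costs, including control constraints. Their value function estimate likewise builds on estimators for the optimal control, state and adjoint. A representation of the cost error in terms of the optimal state and adjoint errors also appears in~\cite[Theorem~8]{KV}.

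A different way to bound a cost is to expand it around an approximate solution. For a fixed value of the optimization variable this is standard in the RB literature~\cite{QGVW17,KMOSV}, and our upper bound is of this kind. The closest precedent for our lower bound is the minorant of Wolfmayr~\cite[Section~3]{Wo15} for elliptic problems with control constraints. It has the same structure as ours, and it is derived by way of an auxiliary exact adjoint and an auxiliary projected control, with an error estimate for each. The underlying use of convexity goes back at least to Mangasarian's sufficiency theorem~\cite{Ma66}.

\subsection*{Main Idea and Contributions}

Let $(y_N,u_N)$ be the reduced optimal pair and $J_N^*$ its cost. Take \emph{any} control $u$ with full-order state $y(u)$, and put $h=u-u_N$ and $e=y(u)-y_N$. One summation by parts gives
\[
J(y(u),u)-J_N^*=(g,h)_U-\langle r_p,e\rangle+\tfrac12|e|_Q^2+\tfrac\lambda2\|h\|_U^2 .
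\]
Here $g$ is the reduced gradient, $r_p$ is the adjoint residual, and $|\cdot|_Q$ is the seminorm in the tracking term. The energy estimate for the state equation bounds $e$ by $\eta+\beta\|h\|_U$, where $\eta$ measures the state residual and the initial error, and $\beta$ is a constant.

The choice $h=0$ bounds the optimal cost $J^*$ from above. For a lower bound, note that $(g,h)_U\ge0$ for admissible $u$, and that the last term absorbs the part of $\langle r_p,e\rangle$ that grows with $h$. We therefore need not know how large the control error is. With $\eta_p$ the norm of $r_p$ and an explicit constant $\sigma$, the outcome is
\[
-\eta\eta_p-\frac{\beta^2}{2\lambda}\eta_p^2\;\le\;J^*-J_N^*\;\le\;\eta\eta_p+\frac\sigma2\eta^2 .
\]

Our contribution is to show that this argument can replace the whole chain described above. It uses no full-order adjoint, no full-order optimality system and no dual weighted residual formula. An algebraic comparison with the estimator of~\cite{DG} then gives the stability test, Theorem~\ref{thm:main}. The control error bound, which has the longest proof in~\cite{DG}, is not needed for this. We recover it separately in a few lines.

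One point requires care. The cost estimator in the arXiv version of~\cite{DG}, to which all our references apply, contains a coefficient $\sigma_2^2/2$, where $\sigma_2$ is the terminal weight. With this coefficient the cost bound \cite[Proposition~2.7]{DG} can fail. We prove that bound for all weights with $\sigma_2^2$ in place of $\sigma_2^2/2$, and as printed under condition~\eqref{eq:W} below, which covers $\sigma_2=0$. Appendix~\ref{sec:app} gives the counterexample and shows that the stability test is nevertheless valid as printed for all weights.

Section~\ref{sec:problem} fixes the setting, Section~\ref{sec:rb} contains the error bounds, and Section~\ref{sec:stab} treats the stability test. The proofs do not rely on any result from the works cited above.

\section{General Problem Statement}\label{sec:problem}

We work with the finite element, backward Euler (``truth'') problem of~\cite{DG}. All statements concern one arbitrary value of the parameter $\mu$, which we drop from the notation.

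\subsection{Preliminaries}

Let $Y\subset L^2(\Omega)$ be a finite-dimensional Hilbert space with norm $\|\cdot\|_Y$. We write $m(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(\Omega)$, and $(\cdot,\cdot)_D$ and $|\cdot|_D$ for those of $L^2(D)$, where $D\subset\Omega$ is measurable. Let $a$ be a bilinear form on $Y$, not necessarily symmetric, with
\[
a(v,v)\ge\alpha\|v\|_Y^2\qquad\forall v\in Y .
\]
The constant $\alpha>0$ is the coercivity lower bound $\alpha_{\rm LB}(\mu)$ of~\cite{DG}. We fix functionals $b_1,\dots,b_M\in Y'$, a time step $\tau>0$, a horizon $K\ge1$, and weights $\lambda>0$ and $\sigma_1,\sigma_2\ge0$. We put $\K=\{1,\dots,K\}$.

The control space is $U=(\R^M)^K$ with $(u,\tilde u)_U=\tau\sum_{k}u^k\cdot\tilde u^k$. For $v,\tilde v\in X=Y^K$ and $f\in X'=(Y')^K$ we define
\begin{gather*}
\|v\|_X^2=\alpha\tau\sum_{k=1}^K\|v^k\|_Y^2,\qquad
\|f\|_{X'}^2=\frac\tau\alpha\sum_{k=1}^K\|f^k\|_{Y'}^2,\qquad
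\langle f,v\rangle=\tau\sum_{k=1}^Kf^k(v^k),\\
(v,\tilde v)_Q=\sum_{k=1}^Kq_k\,(v^k,\tilde v^k)_D,\qquad |v|_Q^2=(v,v)_Q,
\end{gather*}
where $q_k=\tau\sigma_1$ for $k<K$ and $q_K=\tau\sigma_1+\sigma_2$. The control operator $\cB:U\to X'$ and its adjoint are given by $(\cB u)^k=\sum_iu_i^kb_i$ and $(\cB^\star v,u)_U=\langle\cB u,v\rangle$. We need the constants
\[
\beta=\Bigl(\frac1\alpha\sum_{i=1}^M\|b_i\|_{Y'}^2\Bigr)^{1/2},\qquad
C_D=\sup_{v\in Y\setminus\{0\}}\frac{|v|_D}{\|v\|_Y},\qquad
s=\frac{C_D^2\sigma_1}{\alpha},\qquad
\sigma=\max(s,\sigma_2).
\]
These definitions and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:basic}
|\langle f,v\rangle|\le\|f\|_{X'}\|v\|_X,\qquad
\|\cB u\|_{X'}\le\beta\|u\|_U,\qquad
|v|_Q^2\le s\|v\|_X^2+\sigma_2\|v^K\|^2 .
\end{equation}

\subsection{Finite Time Horizon Control Problem}

For $y_0\in Y$ and $u\in U$, the truth state $y=y(u)$ is the solution of
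\begin{equation}\label{eq:state}
m(y^k-y^{k-1},v)+\tau a(y^k,v)=\tau(\cB u)^k(v)\qquad\forall v\in Y,\ k\in\K,
\end{equation}
with $y^0=y_0$. Let $y_d\in X$ and $u_d\in U$ be given, and let $\Uad\subset U$ be nonempty, closed and convex. This includes the two cases of~\cite{DG}, namely $\Uad=U$ and box constraints. The cost functional and the optimal value are
\[
J(y,u)=\tfrac12|y-y_d|_Q^2+\tfrac\lambda2\|u-u_d\|_U^2,\qquad
J^*=J^*(y_0)=\min_{u\in\Uad}J(y(u),u).
\]
Since $\lambda>0$, the minimum is attained at a unique control $u^*$.

\subsection{Model Predictive Control}

One MPC step applies the first value $u^1$ of a control and restarts the optimization from $y^+=y^1(u)$. Given a desired state $y_d^0\in Y$ at the current time, the running cost of the step is
\[
l(y_0,u^1)=\tfrac12\tau\sigma_1|y_0-y_d^0|_D^2+\tfrac12\tau\lambda\|u^1-u_d^1\|_{\R^M}^2 .
\]
The relaxed dynamic programming inequality with suboptimality degree $\omega\in(0,1]$ reads
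\begin{equation}\label{eq:RDP}
J^*(y_0)\ge J^*(y^+)+\omega\,l(y_0,u^1).
\end{equation}
Throughout, a quantity with argument $y^+$ refers to the problem with initial state $y^+$ and the same dynamics, horizon and weights. Its data $y_d$, $u_d$ and $\Uad$ may be different, for instance shifted in time.

As in \cite[Propositions~3.3 and~3.4]{DG}, the aim is to certify~\eqref{eq:RDP} at a given state. Asymptotic stability is obtained from~\eqref{eq:RDP} by a standard Lyapunov argument under further hypotheses, including a uniform $\omega$ along the closed loop. For that step we refer to~\cite{GP11}.

\section{Reduced Basis Method}\label{sec:rb}

\subsection{Approximation}

Let $Y_N$ be any subspace of $Y$. The reduced state $y_N(u)\in Y_N^K$ solves~\eqref{eq:state} for all $v\in Y_N$, and its initial value $y_N^0$ is the $L^2$-orthogonal projection of $y_0$ onto $Y_N$. We denote by $u_N$ the minimizer of $J(y_N(u),u)$ over $\Uad$, and we write $y_N=y_N(u_N)$ and $J_N^*=J_N^*(y_0)=J(y_N,u_N)$. The reduced adjoint $p_N\in Y_N^K$ is determined by $p_N^{K+1}=0$ and
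\[
m(v,p_N^k-p_N^{k+1})+\tau a(v,p_N^k)=q_k(y_d^k-y_N^k,v)_D\qquad\forall v\in Y_N,\ k\in\K .
\]
With $g=\lambda(u_N-u_d)-\cB^\star p_N$, the usual first-order condition is
\begin{equation}\label{eq:VI}
(g,u-u_N)_U\ge0\qquad\forall u\in\Uad ;
\end{equation}
see Remark~\ref{rem:reduced} for a derivation. In particular, $g=0$ if $\Uad=U$.

\subsection{A Posteriori Error Estimation}

\begin{definition}
The residuals $r_y,r_p\in X'$ are given, for $v\in Y$ and $k\in\K$, by
\begin{align*}
\tau r_y^k(v)&=\tau(\cB u_N)^k(v)-m(y_N^k-y_N^{k-1},v)-\tau a(y_N^k,v),\\
\tau r_p^k(v)&=q_k(y_d^k-y_N^k,v)_D-m(v,p_N^k-p_N^{k+1})-\tau a(v,p_N^k).
\end{align*}
Both vanish on $Y_N$. We set
\[
\eta_0=\|y_0-y_N^0\|,\qquad\eta_y=\|r_y\|_{X'},\qquad\eta_p=\|r_p\|_{X'},\qquad\eta=(\eta_0^2+\eta_y^2)^{1/2}.
\]
\end{definition}

We need two lemmas. The first is the classical energy estimate for the backward Euler method; see~\cite{GP05} for its use in the RB context.

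\begin{lemma}\label{lem:energy}
Let $Z\subset Y$ be a subspace and $f\in X'$. Suppose that $z^0,\dots,z^K\in Z$ satisfy $m(z^k-z^{k-1},v)+\tau a(z^k,v)=\tau f^k(v)$ for all $v\in Z$ and $k\in\K$. Then
\[
\|z^n\|^2+\alpha\tau\sum_{k=1}^n\|z^k\|_Y^2\le\|z^0\|^2+\|f\|_{X'}^2\qquad\forall n\in\K .
\]
\end{lemma}

\begin{proof}
Take $v=2z^k$. Use coercivity together with
\[
2m(z^k-z^{k-1},z^k)\ge\|z^k\|^2-\|z^{k-1}\|^2,\qquad
2f^k(z^k)\le\alpha^{-1}\|f^k\|_{Y'}^2+\alpha\|z^k\|_Y^2,
\]
and sum over $k\le n$.
\end{proof}

\begin{lemma}\label{lem:expansion}
Let $u\in U$ be arbitrary, and put $h=u-u_N$ and $e=y(u)-y_N$. Then
\begin{equation}\label{eq:e}
\|e^n\|^2+\alpha\tau\sum_{k=1}^n\|e^k\|_Y^2\le(\eta+\beta\|h\|_U)^2\qquad\forall n\in\K,
\end{equation}
and
\begin{equation}\label{eq:id}
J(y(u),u)-J_N^*=(g,h)_U-\langle r_p,e\rangle+\tfrac12|e|_Q^2+\tfrac\lambda2\|h\|_U^2 .
\end{equation}
\end{lemma}

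\begin{proof}
By~\eqref{eq:state} and the definition of $r_y$,
\[
m(e^k-e^{k-1},v)+\tau a(e^k,v)=\tau(\cB h+r_y)^k(v)\qquad\forall v\in Y,\ k\in\K .
\]
Lemma~\ref{lem:energy} bounds the left side of~\eqref{eq:e} by $\eta_0^2+(\eta_y+\beta\|h\|_U)^2$, which is at most $(\eta+\beta\|h\|_U)^2$.

Now take $v=p_N^k$ and sum by parts. Since $p_N^k\in Y_N$, we have $r_y^k(p_N^k)=0$ and $m(e^0,p_N^1)=0$. Hence
\[
(\cB^\star p_N,h)_U=\sum_{k=1}^K\bigl[m(e^k,p_N^k-p_N^{k+1})+\tau a(e^k,p_N^k)\bigr]=(y_d-y_N,e)_Q-\langle r_p,e\rangle .
\]
To obtain~\eqref{eq:id}, use this to replace the first term on the right of
\[
J(y(u),u)-J_N^*=(y_N-y_d,e)_Q+\lambda(u_N-u_d,h)_U+\tfrac12|e|_Q^2+\tfrac\lambda2\|h\|_U^2 .\qedhere
\]
\end{proof}

\begin{remark}\label{rem:reduced}
The proof of~\eqref{eq:id} does not use~\eqref{eq:VI}, and it tests the state equation only with elements of $Y_N$. It therefore applies to $y_N(u)$ in place of $y(u)$. In that case $e=S_Nh$, the reduced state for the control $h$ and zero initial value, and the residual term vanishes:
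\begin{equation}\label{eq:idN}
J(y_N(u),u)-J_N^*=(g,h)_U+\tfrac12|S_Nh|_Q^2+\tfrac\lambda2\|h\|_U^2 .
\end{equation}
So $g$ is the gradient of the reduced cost at $u_N$, which gives~\eqref{eq:VI}.
\end{remark}

\subsubsection{Optimal Control Error Bound}

In our notation, the control estimator of \cite[Proposition~2.4]{DG} is $\Delta^u=c_1+(c_1^2+c_2)^{1/2}$, where
\[
c_1=\frac{\beta\eta_p}{\sqrt2\,\lambda},\qquad
c_2=\frac1\lambda\Bigl[\bigl(2\sqrt2\,\eta_y+(1+\sqrt2)\eta_0\bigr)\eta_p+\Bigl(s+\frac{\sigma_2}2\Bigr)\eta^2\Bigr].
\]
(The quantities $R_0$, $R_y$, $R_p$ used there are $\eta_0$, $\sqrt\alpha\,\eta_y$, $\sqrt\alpha\,\eta_p$.) As in~\cite{KBGV18,DG}, the bound comes from a quadratic inequality. The following result is not used in the rest of the paper.

\begin{proposition}\label{prop:control}
The error $h=u^*-u_N$ satisfies $\lambda\|h\|_U^2\le\beta\eta_p\|h\|_U+\frac\sigma4\eta^2$. In particular, $\|u^*-u_N\|_U\le\Delta^u$.
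\end{proposition}

\begin{proof}
Let $\hat e=y(u_N)-y_N$ and $z=y(u^*)-y(u_N)$. Then $|\hat e|_Q^2\le\sigma\eta^2$ by~\eqref{eq:basic} and~\eqref{eq:e}, and $\|z\|_X\le\beta\|h\|_U$ by Lemma~\ref{lem:energy}. Apply~\eqref{eq:id} to the admissible controls $u_N+\theta h$, $0\le\theta\le1$, for which $e=\hat e+\theta z$. The cost is smallest at $\theta=1$, so its derivative there is nonpositive:
\[
(g,h)_U-\langle r_p,z\rangle+(\hat e+z,z)_Q+\lambda\|h\|_U^2\le0 .
\]
The first claim follows from $(g,h)_U\ge0$ and $(\hat e+z,z)_Q\ge-\frac14|\hat e|_Q^2$. It implies $\|h\|_U^2\le2c_1\|h\|_U+c_2$, that is, $\|h\|_U\le\Delta^u$.
\end{proof}

\subsubsection{Cost Functional Error Bound}

The next result is the core of the argument.

\begin{proposition}\label{prop:cost}
With or without control constraints, $-\Delta^-\le J^*-J_N^*\le\Delta^+$, where
\[
\Delta^-=\eta\eta_p+\frac{\beta^2}{2\lambda}\eta_p^2,\qquad
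\Delta^+=\eta\eta_p+\frac\sigma2\eta^2 .
\]
\end{proposition}

\begin{proof}
Take $u=u^*$ in Lemma~\ref{lem:expansion}. By~\eqref{eq:VI} and completion of the square,
\[
J^*-J_N^*\ge-\eta_p(\eta+\beta\|h\|_U)+\tfrac\lambda2\|h\|_U^2\ge-\Delta^- .
\]
Next take $u=u_N$, which is admissible, and put $x=\|e\|_X$ and $\zeta=\|e^K\|$. Then $h=0$, so
\begin{equation}\label{eq:upper}
2(J^*-J_N^*)\le2\eta_px+sx^2+\sigma_2\zeta^2,\qquad x^2+\zeta^2\le\eta^2 .
\end{equation}
This gives $J^*-J_N^*\le\Delta^+$.
\end{proof}

We now compare with the cost estimator of \cite[Proposition~2.7]{DG}. In the unconstrained case it is
\[
\Delta^J=\tfrac12\bigl((\eta_0+\eta_y)\Delta^p+\eta_p\Delta^y\bigr),
\]
where
\begin{equation}\label{eq:DG}
\Delta^y=\bigl(\eta_0^2+2\eta_y^2+2\beta^2(\Delta^u)^2\bigr)^{1/2},\qquad
\Delta^p=\Bigl(2\eta_p^2+\Bigl(2s^2+\frac{\sigma_2^2}{2}\Bigr)(\Delta^y)^2\Bigr)^{1/2}.
\end{equation}
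In the constrained case, \cite{DG} asserts only an upper bound, with the larger estimator $\Delta^{J,c}=\Delta^J+\frac12\|g\|_U\Delta^u$. We use $\Delta^J$ in both cases. The quantities $\Delta^u$, $\Delta^y$ and $\Delta^p$ serve only as abbreviations here; we never use that they bound any error. Put $w=\sigma_2\beta^2/\lambda$ and consider the condition
\begin{equation}\label{eq:W}\tag{W}
\sigma_2\le2s\qquad\text{or}\qquad w\ge1 .
\end{equation}

\begin{corollary}\label{cor:DG}
With or without control constraints, $J^*-J_N^*\ge-\Delta^J$. If~\eqref{eq:W} holds, then also $J^*-J_N^*\le\Delta^J$. Condition~\eqref{eq:W} can be dropped if $\sigma_2^2/2$ is replaced by $\sigma_2^2$ in~\eqref{eq:DG}.
\end{corollary}

\begin{proof}
We have $(\Delta^u)^2=2c_1\Delta^u+c_2\ge4c_1^2+c_2$ and $\lambda c_2\ge2\eta\eta_p+\frac12\sigma_2\eta_0^2$. Therefore
\begin{equation}\label{eq:Dy}
(\Delta^y)^2\ge\bigl(\eta+2\beta^2\eta_p/\lambda\bigr)^2+\eta_y^2+w\eta_0^2,
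\end{equation}
and, since $\eta_0+\eta_y\ge\eta$,
\begin{equation}\label{eq:DJ}
\Delta^J\ge\tfrac12\eta(\eta_p+\Delta^p)+\beta^2\eta_p^2/\lambda .
\end{equation}
As $\Delta^p\ge\eta_p$, this shows that $\Delta^J\ge\Delta^-$, which proves the lower bound.

For the upper bound, apply the Cauchy--Schwarz inequality in $\R^2$ to~\eqref{eq:upper}:
\[
2(J^*-J_N^*)\le\eta_px+(\eta_p+sx)x+(\sigma_2\zeta)\zeta\le\eta(\eta_p+P),
\]
where $P=\bigl(2\eta_p^2+\max(2s^2,\sigma_2^2)\,\eta^2\bigr)^{1/2}$. By~\eqref{eq:DJ},
\begin{equation}\label{eq:P}
J^*-J_N^*\le\Delta^J+\tfrac12\eta(P-\Delta^p),
\end{equation}
so it suffices to check that $P\le\Delta^p$. If $\sigma_2\le2s$, or if $\sigma_2^2/2$ is replaced by $\sigma_2^2$, then the coefficient of $(\Delta^y)^2$ in~\eqref{eq:DG} is at least $\max(2s^2,\sigma_2^2)$, and $\Delta^y\ge\eta$. If $w\ge1$, then $(\Delta^y)^2\ge2\eta^2$ by~\eqref{eq:Dy}. In each case $P\le\Delta^p$.
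\end{proof}

\begin{remark}
Weakly coercive problems are transformed in \cite[Section~4]{DG} into coercive ones with time-dependent weights $\lambda^k\ge\lambda$ and $0\le\sigma_1^k\le\sigma_1$. The results of this section cover such weights. Use $\sigma_1^k$ in $q_k$, and include the factors $\lambda^k/\lambda$ in the inner product of $U$. The inequalities~\eqref{eq:basic} remain true with the same constants, and the proofs are unchanged.
\end{remark}

\section{Stability of the RB-MPC Controller}\label{sec:stab}

The RB-MPC controller applies $u_N^1$ to the truth system. In this section we therefore set $y^+=y^1(u_N)$ and $l=l(y_0,u_N^1)$.

\subsection{Unconstrained and Constrained Case}

A superscript $uc$ indicates that a quantity is computed with $U$ in place of $\Uad$. The estimator $\Delta^J$ is the one defined by~\eqref{eq:DG}, with its original coefficient.

\begin{theorem}[{\cite[Propositions~3.3 and~3.4]{DG}}]\label{thm:main}
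In the setting of Sections~\ref{sec:problem} and~\ref{sec:rb}, let $\lambda>0$ and $\sigma_1,\sigma_2\ge0$ be arbitrary. Let $y_0\in Y$ be such that $l>0$, and define
\[
\tilde\omega=\frac{J_N^{*,uc}(y_0)-\Delta^{J,uc}(y_0)-J_N^*(y^+)-\Delta^J(y^+)}{l}.
\]
Then $J^*(y_0)\ge J^*(y^+)+\tilde\omega\,l$. In particular, if $\tilde\omega>0$, then~\eqref{eq:RDP} holds for $u=u_N$ with $\omega=\min(\tilde\omega,1)\in(0,1]$.
\end{theorem}

For $\Uad=U$ this is Proposition~3.3 of~\cite{DG}. Their Proposition~3.4 concerns box constraints and has $\Delta^{J,c}(y^+)$ in place of $\Delta^J(y^+)$. That change can only decrease $\tilde\omega$, so Proposition~3.4 follows as well.

\begin{proof}
If~\eqref{eq:W} holds, Corollary~\ref{cor:DG} gives
\[
J^*(y_0)\ge J^{*,uc}(y_0)\ge J_N^{*,uc}(y_0)-\Delta^{J,uc}(y_0),\qquad
J^*(y^+)\le J_N^*(y^+)+\Delta^J(y^+),
\]
and we subtract. If~\eqref{eq:W} fails, the lower bound for $J^*(y_0)$ and the upper bound for $J^*(y^+)$ hold with one and the same number added to both, by Lemma~\ref{lem:terminal}. This number cancels in the difference.
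\end{proof}

The appendix is needed only to keep the coefficient $\sigma_2^2/2$. With $\sigma_2^2$ in its place, the first half of the proof covers all weights.

\subsection{A Test Based on the Two-Sided Bound}

Under control constraints, $\tilde\omega$ compares an unconstrained cost with a constrained one. As pointed out in \cite[Section~3.3]{DG}, it can therefore be negative even if the reduced model is exact. Using Proposition~\ref{prop:cost} directly avoids this loss and saves the solution of the unconstrained problem. For a related test in continuous time, see~\cite{AKV}.

\begin{corollary}
Under the assumptions of Theorem~\ref{thm:main}, define
\[
\hat\omega=\frac{J_N^*(y_0)-\Delta^-(y_0)-J_N^*(y^+)-\Delta^+(y^+)}{l},\qquad \Gamma=\Delta^-+\Delta^+ .
\]
Then
\[
\hat\omega\;\le\;\frac{J^*(y_0)-J^*(y^+)}{l}\;\le\;\hat\omega+\frac{\Gamma(y_0)+\Gamma(y^+)}{l}.
\]
In particular, $\hat\omega>0$ certifies~\eqref{eq:RDP}, and both inequalities are equalities if $Y_N=Y$.
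\end{corollary}

\begin{proof}
Apply Proposition~\ref{prop:cost} at $y_0$ and at $y^+$. If $Y_N=Y$, then $\eta=\eta_p=0$ in both problems.
\end{proof}

\section{Conclusion}

The stability test of Dietze and Grepl rests on the energy estimate for the state equation and the expansion~\eqref{eq:id}. Because the expansion holds for every control, the optimal cost can be enclosed without first locating the optimal control, state or adjoint. The resulting bounds $\Delta^\pm$ hold under convex control constraints. They involve only residual norms and constants that the method of~\cite{DG} already computes.

\appendix
\section{Proofs for the Remaining Terminal Weights}\label{sec:app}

Throughout the appendix~\eqref{eq:W} fails. Thus $\sigma=\sigma_2>2s$ and $w<1$.

\subsection{A Counterexample to the Printed Cost Bound}

Let $D=\Omega=(0,1)$ and let $Y\subset H_0^1(\Omega)$ be a finite element space of dimension at least two. Take $a(v,\tilde v)=(v,\tilde v)_Y=\int_0^1v'\tilde v'\,dx$ and $\alpha=1$. Let $\phi_1,\phi_2\in Y$ be $L^2$-orthonormal discrete eigenfunctions, so that $a(\phi_j,v)=\nu_j\,m(\phi_j,v)$ for all $v\in Y$. Choose $K=M=1$, $\Uad=U$, and
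\[
Y_N=\operatorname{span}\{\phi_1\},\quad b_1=m(\phi_1,\cdot),\quad y_0=\phi_2,\quad y_d=0,\quad u_d=0,\quad\sigma_1=0,\quad\sigma_2=1 .
\]
Any $w\in(0,1)$ is obtained by a suitable choice of $\lambda$.

The reduced solution is zero, so $J_N^*=\eta_y=\eta_p=0$ and $\eta_0=1$. Hence $(\Delta^u)^2=1/(2\lambda)$ and $(\Delta^y)^2=1+w$. The control does not affect the $\phi_2$-component of the truth state, so $u^*=0$. We obtain
\[
J^*-J_N^*=\frac1{2(1+\tau\nu_2)^2},\qquad
\Delta^J=\frac12\sqrt{\frac{1+w}{2}}<\frac12 .
\]
For small $\tau$ the error exceeds $\Delta^J$.

\subsection{Completion of the Proof of Theorem~\ref{thm:main}}

The failure above is caused by the error in the initial value. At $y^+$ this error is inherited from the preceding step, where the lower bound has enough slack to pay for it.

\begin{lemma}\label{lem:terminal}
Suppose that~\eqref{eq:W} fails. Let $y^+=y^1(u_N)$, $\delta=\min_{v\in Y_N}\|y^+-v\|$ and $E=\frac14(1-w)\sigma_2\delta^2$. Then
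\[
J^*(y^+)\le J_N^*(y^+)+\Delta^J(y^+)+E,\qquad
J^*(y_0)\ge J_N^{*,uc}(y_0)-\Delta^{J,uc}(y_0)+E .
\]
\end{lemma}

\begin{proof}
\emph{First inequality.} Here all quantities refer to the problem at $y^+$, so $\eta_0=\delta$. By~\eqref{eq:P} we may assume that $P>\Delta^p$. We have $P^2=2\eta_p^2+\sigma_2^2\eta^2$, and $(\Delta^y)^2\ge2\eta^2-(1-w)\delta^2$ by~\eqref{eq:Dy}. Hence
\[
\sigma_2\eta(P-\Delta^p)\le P^2-(\Delta^p)^2\le\tfrac12\sigma_2^2(1-w)\delta^2=2\sigma_2E,
\]
and~\eqref{eq:P} gives the claim.

\emph{Second inequality.} Now $\eta$, $\eta_p$ and $\Delta^p$ refer to the unconstrained reduced problem at $y_0$, whose gradient $g$ vanishes. The controls $u^*$ and $u_N$ are still the minimizers over $\Uad$. Put $h=u^*-u_N^{uc}$ and $d=u_N-u_N^{uc}$. By~\eqref{eq:DG} and $\Delta^y\ge\eta$, we have $\Delta^p\ge\eta_p+\frac12\sigma_2\eta$. Lemma~\ref{lem:expansion} for the unconstrained problem, Young's inequality and~\eqref{eq:DJ} then give
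\begin{align*}
J^*(y_0)-J_N^{*,uc}(y_0)
&\ge-\eta\eta_p-\beta^2\eta_p^2/\lambda+\tfrac\lambda4\|h\|_U^2\\
&\ge-\Delta^{J,uc}(y_0)+\tfrac14\bigl(\sigma_2\eta^2+\lambda\|h\|_U^2\bigr).
\end{align*}
It remains to show that the last term is at least $E$. The reduced cost of $u_N$ does not exceed that of $u^*$. By~\eqref{eq:idN} for the unconstrained problem, \eqref{eq:basic}, and Lemma~\ref{lem:energy} with $Z=Y_N$,
\[
\lambda\|d\|_U^2\le\lambda\|h\|_U^2+|S_Nh|_Q^2\le(1+w)\lambda\|h\|_U^2 .
\]
Moreover, \eqref{eq:e} for the unconstrained problem, with $u=u_N$ and $n=1$, shows that $\delta\le\eta+\beta\|d\|_U$. By the Cauchy--Schwarz inequality,
\[
\sigma_2\delta^2\le\Bigl(\sqrt{\sigma_2}\,\eta+\sqrt{w(1+w)}\,\sqrt\lambda\,\|h\|_U\Bigr)^2
\le(1+w+w^2)\bigl(\sigma_2\eta^2+\lambda\|h\|_U^2\bigr).
\]
Multiplying by $\frac14(1-w)$ and using $(1-w)(1+w+w^2)=1-w^3\le1$ finishes the proof.
\end{proof}

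\end{document}
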